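# An Exact Gaussian Min-Max Theorem without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon's theorem bounds a Gaussian min-max problem from below by an auxiliary problem in which Gaussian vectors replace the Gaussian matrices. The convex Gaussian min-max theorem (CGMT) shows that this bound is attained by convex-concave problems. We prove a two-sided theorem for arbitrary bounded sets, an arbitrary coupling function, and several independent data sources with arbitrary covariances. No convexity, separability or symmetry is assumed. In the new auxiliary problem the Gaussian vectors are revealed in stages, and the domain is cut into a dimension-independent number of cells. With $\lambda^2$ stages, the primary and auxiliary values differ by $O(\lambda^{-1/3})$, uniformly over all problems of sufficiently large dimension. We apply the theorem to multi-source regression and Gaussian mixture classification with non-convex losses, regularizers and constraints.

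## I. Introduction and Motivation

Let $G_\ell\in\mathbb R^{n_\ell\times d}$, $\ell=1,\dots,k$, be independent standard Gaussian matrices, with $d,n_\ell\le N$. Consider the *primary optimization* (PO)

$$\Phi=\inf_{w\in\mathcal S_w}\sup_{v\in\mathcal S_v}\ \frac1{\sqrt N}\sum_{\ell=1}^k v_\ell^TG_\ell\,\alpha_\ell(w)+\psi(w,v),\tag{1}$$

where $\|v\|\le1$, $\|\alpha_\ell(w)\|\le1$ and $\psi$ is bounded. The main example is $\alpha_\ell(w)=\Sigma_\ell^{1/2}w$, with $\Sigma_\ell$ the covariance of the $\ell$-th data source. The classical *auxiliary optimization* (AO) uses standard Gaussian vectors $g_\ell,h_\ell$:

$$\phi_{\rm Gor}=\inf_{w}\sup_{v}\ \frac1{\sqrt N}\sum_{\ell=1}^k\Big[\|v_\ell\|\,g_\ell^T\alpha_\ell(w)+\|\alpha_\ell(w)\|\,h_\ell^Tv_\ell\Big]+\psi(w,v).$$

It gives a lower bound on $\Phi$ for all sets and all $\psi$, but the matching upper bound needs convexity. For discrete weights, sparsity constraints or non-convex losses, the gap can be of order one.

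This raises a basic question. Is there an AO, still involving only Gaussian vectors, that is exact in the same generality in which Gordon's bound is valid? We show that there is.

The proof replaces the matrices by vectors in small steps. Within one step, a Gaussian concavity inequality excludes competing optimal configurations, and the step can be solved exactly. A fixed-point argument then joins the steps. We use no cavity computation, so the coordinates of $w$ and $v$ play no role.

Section IV states the results, Section V gives applications, and the appendices contain the proofs.

## II. Related works

Gordon's inequality [2] and the CGMT [3] were extended to (1) by Akhtiamov, Bosch, Ghane, Varma and Hassibi [1]. Later extensions treat dependent data [4] and matrix variables [5], and their two-sided statements also assume convexity. Bosch [6] proves a one-sided matrix inequality without convexity. He points out that existing spin glass results do not supply a matching bound for general coupling functions.

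Revealing the randomness in stages is Parisi's replica symmetry breaking scheme, established for the Sherrington–Kirkpatrick model in [7]. Stojnic [8] developed it as a hierarchy of lifts of Gordon's bound. Montanari and Zhou [9] state replica conjectures for non-convex empirical risk minimization.

The closest rigorous results build on Mourrat's Hamilton–Jacobi approach [10]. They identify the free energy of non-convex spin glasses with product reference measures [11–13]. Variational formulas for Ising and spherical perceptrons are proved in [14]; see also [15]. We borrow from [10–13] the interpolating fields, the Hopf-type formula, and the idea that fixing a marginal restores convexity. Those results concern product or spherical structures, whereas ours concerns arbitrary sets and couplings.

## III. Preliminaries

### A. The generalized CGMT

**Theorem 1** ([1]). *Let the sets in (1) be compact and convex, and let $\psi,\alpha_\ell$ be continuous. Then $\mathbb P(\Phi<t)\le2^k\mathbb P(\phi_{\rm Gor}<t)$. If $\psi$ is convex-concave and the $\alpha_\ell$ are affine, then also $\mathbb P(|\Phi-c|>\eta)\le2^k\mathbb P(|\phi_{\rm Gor}-c|>\eta)$.*

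### B. A normal form

Put $u_\ell(w)=\alpha_\ell(w)/\|\alpha_\ell(w)\|$, taking any unit vector if $\alpha_\ell(w)=0$. Let $n=\sum_\ell n_\ell$ and $Gu=(G_\ell u_\ell)_\ell\in\mathbb R^n$. With $L(w,z)=\sup_v\sum_\ell\|\alpha_\ell(w)\|v_\ell^Tz_\ell+\psi(w,v)$, we have

$$\Phi=\inf_{w\in\mathcal S_w}L\big(w,\,Gu(w)/\sqrt N\big).\tag{2}$$

We study (2) under the following assumption alone. In particular, $L$ need not be convex in $z$.

**(A)** *The set $\mathcal S_w$ is nonempty, $d,n_\ell\le N$, each $u_\ell(w)$ is a unit vector, each $L(w,\cdot)$ is $1$-Lipschitz, and $\inf_wL(w,0)>-\infty$.*

### C. Tools

Besides Gaussian concentration, Sion's minimax theorem and the Kakutani–Fan–Glicksberg fixed-point theorem, we use two known facts.

*Transport inequality* [16]. If $P$ has density $e^{-V}$ with $\nabla^2V\succeq cI$, then $W_2^2(Q,P)\le\frac2c\mathrm{KL}(Q\|P)$.

*Ruelle cascades* [17, Section 2.3]. Let $0<m_0<\dots<m_{K-1}<1$ and consider an infinitely branching tree of depth $K$. Give the children of each depth-$j$ vertex the weights $\Gamma_a^{-1/m_j}$, where $\Gamma_1<\Gamma_2<\cdots$ is an independent unit Poisson process. Attach to each child an independent copy of a random vector $\xi_j$. For a leaf $\alpha$, let $W_\alpha$ be the product of the weights on its path, and $\xi(\alpha)$ the list of vectors on it. If $X(\xi_0,\dots,\xi_{K-1})$ and $e^X$ are integrable, then

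$$\mathbb E\log\sum_\alpha W_\alpha e^{X(\xi(\alpha))}-\mathbb E\log\sum_\alpha W_\alpha=X_{-1},$$

where

$$X_{K-1}=X,\qquad X_{j-1}=m_j^{-1}\log\mathbb E_{\xi_j}e^{m_jX_j}.\tag{3}$$

## IV. Main results

The following lemma takes the place of Gordon's comparison inequality.

**Lemma 1.** *Let $\pi$ be a positive probability vector on a finite set $I$. Let $\zeta$ have density $e^{-V}$ with $V$ smooth. Let $E_i$, $i\in I$, be polynomials of degree at most two such that every $V-E_i+E_{i'}$ is convex. For $Y\sim\mathcal N(0,\Sigma)$ independent of $\zeta$, the quantity*

$$\inf_{c\in\mathbb R^I}\Big\{\mathbb E\log\sum_ie^{E_i(\zeta)+Y_i+c_i}-\sum_i\pi_ic_i\Big\}$$

*is a concave function of $\Sigma$.*

We now define the new AO. Fix an integer $\lambda\ge(10k)^3$ and set

$$K=\lambda^2,\qquad\kappa=\lambda^{1/3},\qquad M=4^{kK},\qquad\mathcal T=\mathcal S_w\times\{z\in\mathbb R^n:\|z\|\le3\sqrt k\}.$$

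For each source choose sequences $0=p_{\ell0}\le\dots\le p_{\ell K}\le\lambda$ and $0=q_{\ell0}\le\dots\le q_{\ell K}=1$. Write $\Delta p_{\ell j}=p_{\ell j}-p_{\ell,j-1}$, and similarly for $q$. With independent standard Gaussian vectors $g_{\ell j}\in\mathbb R^d$ and $h_{\ell j}\in\mathbb R^{n_\ell}$, put

$$g_\ell=\frac1{\sqrt N}\sum_{j=1}^K\sqrt{\Delta p_{\ell j}}\,g_{\ell j},\qquad h_\ell=\frac1{\sqrt N}\sum_{j=1}^K\sqrt{\Delta q_{\ell j}}\,h_{\ell j}.$$

For a nonempty *cell* $\mathcal A\subset\mathcal T$, define

$$\phi_K=\inf_{(w,z)\in\mathcal A}\Big\{L(w,z)+\frac\kappa2\|z-h\|^2-\sum_\ell g_\ell^Tu_\ell(w)\Big\},\qquad\phi_{j-1}=-\frac\lambda{jN}\log\mathbb E_j\,e^{-jN\phi_j/\lambda},$$

where $\mathbb E_j$ averages over the vectors of stage $j$. Finally, let

$$\phi(\mathcal A;p,q)=\phi_0+\frac1{2\lambda}\sum_{\ell,j}j\,(p_{\ell j}q_{\ell j}-p_{\ell,j-1}q_{\ell,j-1}),\qquad\phi(\mathcal A)=\sup_q\inf_p\phi(\mathcal A;p,q).$$

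**Theorem 2** (Non-convex Gaussian min-max theorem). *There are $C=C(k)$ and $N_0=N_0(k,\lambda)$ such that the following hold, with $\varepsilon=C\lambda^{-1/3}$, for every problem satisfying (A) with $N\ge N_0$.*

1. *Every cover of $\mathcal T$ by at most $e^{\sqrt N}$ cells satisfies $\mathbb E\Phi\ge\min_c\phi(\mathcal A_c)-\varepsilon$.*
2. *Some partition of $\mathcal T$ into at most $M$ cells satisfies $\mathbb E\Phi\le\min_c\phi(\mathcal A_c)+\varepsilon$.*
3. *Both of the numbers*
$$\phi^*=\sup_{\text{partitions into at most }M\text{ cells}}\ \min_c\phi(\mathcal A_c),\qquad\phi_*=\inf_\pi\ \sup_{\pi(\mathcal A)\ge1/M}\phi(\mathcal A)$$
*lie within $\varepsilon$ of $\mathbb E\Phi$. Here $\pi$ ranges over finitely supported probability measures on $\mathcal T$. Moreover, for $\eta>0$,*
$$\mathbb P\big(|\Phi-\phi^*|>\varepsilon+\eta\big)\le2e^{-N\eta^2/2}.$$
4. *Let $\mathcal S\subsetneq\mathcal S_w$, and let $\Phi_{\mathcal S^c},\phi^*_{\mathcal S^c}$ refer to the problem restricted to its complement. With probability at least $1-4e^{-N\eta^2/2}$,*
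$$\big|(\Phi_{\mathcal S^c}-\Phi)-(\phi^*_{\mathcal S^c}-\phi^*)\big|\le2\varepsilon+2\eta.$$

Thus every partition certifies a lower bound, every measure certifies an upper bound, and the two kinds of certificate meet. By part 4, a gap in the AO is necessary as well as sufficient for all near-minimizers of the PO to lie in $\mathcal S$.

**Remark 1.** For orientation, let $p$ jump only at the first stage, and $q$ only at the first and last stages. As $\lambda\to\infty$, the first stage formally becomes an expectation and the last a Moreau envelope. This is the familiar scalarized form of Gordon's AO. We do not use this observation.

**Remark 2.** Cells cannot be omitted. Take $k=1$ and $d=n=N$. Let $\mathcal S_w$ consist of the unit sphere, where $u(w)=w$ and $L=0$, and one further point where $L=z_1$. Then $\mathbb E\Phi\to0$. Given $q$, put $\chi=\sum_jj\Delta q_j/\lambda$. If $\chi\le1$, the choice $p_1=\dots=p_K=1$ gives a value at most $-1+\chi/2+o(1)$. If $\chi>1$, take $p=0$. Shifting the first coordinate of $h$ by $-1$ costs $1/(2\chi)$ in the recursion, giving at most $-1+1/(2\chi)+o(1)$. Hence $\phi(\mathcal T)\le-\frac12+o(1)$.

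**Remark 3.** The threshold $N_0$ comes from compactness and is not explicit. The AO removes the random matrices, but evaluating it for an unstructured set can still be hard.

## V. Applications

### A. Multi-source regression and Gaussian mixture classification

The two problems studied in [1] have the form

$$\inf_{w\in\mathcal S_w}\ \mathcal R(w)+\frac1n\sum_{\ell,a}\varrho_\ell\big(b_{\ell a}(w)+(G_\ell\alpha_\ell(w))_a\big).\tag{4}$$

In regression, $\alpha_\ell(w)=\Sigma_\ell^{1/2}(\theta^*-w)/\sqrt d$ and $b_{\ell a}$ is the noise, on which we condition. In classification, $\alpha_\ell(w)=\Sigma_\ell^{1/2}w/\sqrt d$ and $b_{\ell a}(w)=\mu_\ell^Tw/\sqrt d$. In both cases the generalization error $\mathcal E(w)$ is a deterministic function of $w$.

**Corollary 1.** *Let $\mathcal R,\varrho_\ell\ge0$, and scale the objective so that $\mathrm{Lip}(\varrho_\ell)\|\alpha_\ell(w)\|\le\sqrt{n/N}$. Let $E$ be a nonempty set of attainable error values, and let $\phi^*(E)$ be the auxiliary value on $\{w:\mathcal E(w)\in E\}$. For $N\ge N_0$, with probability at least $1-2e^{-N\eta^2/2}$, the best training objective on this set is within $\varepsilon+\eta$ of $\phi^*(E)$.*

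Indeed, (4) has the form (2), and (A) follows from Cauchy–Schwarz. The covariances need not commute, and the losses may be non-convex. The regularizer and the constraint set may encode sparsity, quantization or a codebook. Part 4 of Theorem 2 then locates the generalization error of the global minimizers.

### B. Problems with symmetry

Symmetry removes the search over partitions.

**Corollary 2.** *Let a group of order at most $e^{N^2}$ act on $\mathcal T$. Suppose that it preserves $L$ and acts on each $u_\ell$ and each $z_\ell$ by orthogonal matrices. Suppose also that all pairs $(u(w),z)$ are covered by the translates of $e^{\sqrt N}$ balls of radius $\lambda^{-3}$. Then, for $N$ large in terms of $k$ and $\lambda$,*

$$\Big|\mathbb E\Phi-\inf_{\text{orbits }\mathcal O}\phi(\mathcal O)\Big|\le C(k)\lambda^{-1/3}.$$

## VI. Conclusion and future work

Every bounded Gaussian min-max problem of the form (1) has an asymptotically exact auxiliary problem built from Gaussian vectors. It remains open to obtain an explicit $N_0$, to treat matrix variables, and to describe optimal cells for particular problems without symmetry.

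## Appendix A. Proof of Theorem 2

We prove the theorem assuming Lemma 1, whose proof is in Appendix B. Fix $\epsilon\in(0,1]$ and put $\delta=\epsilon^2/64$. Until Section A.7, $K$ is an arbitrary integer, unrelated to $\lambda$. Norms of matrices are Frobenius norms unless marked otherwise.

### A.1. The interpolating model

Let $\mathcal Q$ be the cone of bounded, non-decreasing, right-continuous paths $[0,1)\to[0,\infty)^k$. It carries the $L^1$ norm $|\cdot|_1$ and the pairing $\langle p,q\rangle=\sum_\ell\int p_\ell q_\ell$. The set $\mathcal Q_b$ of paths with coordinates at most $b$ is compact and convex.

A *$K$-step path* equals $p_j$ on $[j/K,(j+1)/K)$, with $p_0=0$. Given $p\in\mathcal Q_b$, the step path $p^K$ with $p_j=p(j/K)$ for $j\ge1$ satisfies $|p^K-p|_1\le kb/K$.

An *$N$-state of horizon $T\in[0,1]$* is the law $\pi$ of a pair $(\omega,i)$. The environment $\omega$ lies in a Euclidean space and the label $i$ in a finite set. The state comes with unit vectors $u_\ell(i)\in\mathbb R^d$ and square-integrable residuals $r_\ell(\omega,i)\in\mathbb R^{n_\ell}$.

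For $t\in[0,T]$ and $K$-step paths $p\in\mathcal Q$, $q\in\mathcal Q_{T-t}$, put

$$\sigma_\ell=\epsilon+T-t-q_{\ell,K-1},\qquad y_\ell=\sum_{j=1}^{K-1}\sqrt{\Delta q_{\ell j}}\,h_{\ell j},\qquad e_\ell=\frac{r_\ell-\sqrt t\,G_\ell u_\ell-y_\ell}{\sigma_\ell\sqrt N},$$

$$H=\sum_\ell\Big[-\frac{N\sigma_\ell}2\|e_\ell\|^2-\frac{n_\ell}2\log\frac{\sigma_\ell}\epsilon+\sqrt N\sum_{j=1}^{K-1}\sqrt{\Delta p_{\ell j}}\,g_{\ell j}^Tu_\ell-\frac N2p_{\ell,K-1}\Big].$$

Write $\xi_0=G$ and $\xi_j=(g_{\ell j},h_{\ell j})_\ell$ for $1\le j<K$. Assume $N>K^2$, and set $m_0=N^{-1/2}$ and $m_j=j/K$ for $1\le j\le K$.

A *coupling* is a law $Q$ of $(\omega,i,\xi)$ with marginal $\pi$. Let $D(X|Y)$ be the mean relative entropy of the conditional law of $X$ with respect to the standard Gaussian, and let $\mathrm I$ denote mutual information. Define

$$\mathsf C(Q)=\sum_{j<K}\frac{D(\xi_j|\omega,\xi_{<j})}{m_j}+\mathrm I(i;\xi|\omega)=\sum_{j<K}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)D(\xi_{\le j}|\omega)+D(\xi|\omega,i),\tag{5}$$

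$$J(Q)=\frac{\mathbb E_QH-\mathsf C(Q)}N,\qquad F_\pi(t,p,q)=\sup_QJ(Q).$$

The coefficients in the second form of (5) are positive and sum to $\sqrt N$. Conditioning on one bit raises each $D$ by at most $\log2$. Hence for any mixture $Q=\theta Q'+(1-\theta)Q''$, whatever the marginals,

$$0\le\theta\mathsf C(Q')+(1-\theta)\mathsf C(Q'')-\mathsf C(Q)\le\sqrt N.\tag{6}$$

**The optimal coupling.** Fix $\omega$, and run (3) from $X=\log\sum_i\pi(i|\omega)e^{H_i+c_i}$. Choose $c=c(\omega)$ to minimize $X_{-1}-\sum_i\pi(i|\omega)c_i$. On the support of $\pi(\cdot|\omega)$, this function is strictly convex and coercive modulo constants. Let $P$ have log-density

$$H+c_i-\sum_{j<K}(m_{j+1}-m_j)X_j-m_0X_{-1}\tag{7}$$

with respect to the product of $\pi$ and the standard Gaussian. Optimality of $c$ says that $P$ is a coupling. Telescoping gives

$$NJ(Q)=\mathbb E_\pi[X_{-1}-c_i]-\sum_{j=0}^Km_j^{-1}\mathrm{KL}_j.$$

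Here $\mathrm{KL}_j$ is the relative entropy of $Q$ with respect to $P$ for $\xi_j$ given $(\omega,\xi_{<j})$, with the convention $\xi_K=i$. So $P$ is optimal, and

$$NF_\pi=\mathbb E_\pi[X_{-1}-c_i],\qquad\mathrm{KL}(Q\|P)\le N\big(F_\pi-J(Q)\big).\tag{8}$$

In particular, refining the grid does not change $F_\pi$. Taking $c=0$ and applying Jensen's inequality shows that $F_\pi\le0$.

**Derivatives.** Let $\mathbb E^j$ be conditional expectation under $P$ given $(\omega,\xi_{\le j})$. Define the *overlaps*

$$\hat a_{\ell j}=\mathbb E\|\mathbb E^ju_\ell\|^2,\qquad\hat b_{\ell j}=\mathbb E\|\mathbb E^je_\ell\|^2.$$

They increase in $j$, so they define paths $\hat a\in\mathcal Q_1$ and $\hat b\in\mathcal Q$. We have $\nabla_{\xi_j}X_l=\mathbb E^l\nabla_{\xi_j}H$ for $l\ge j$. Gaussian integration by parts against (7) therefore gives

$$\mathbb E^{j-1}\big[g_{\ell j}^Tu_\ell\big]=\sqrt{N\Delta p_{\ell j}}\,(1-Z_{\ell j}),\qquad Z_{\ell j}=\frac1K\sum_{l=j}^{K-1}\mathbb E^{j-1}\|\mathbb E^lu_\ell\|^2.\tag{9}$$

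The same integration by parts and the envelope theorem give

$$\frac{\partial F}{\partial p_{\ell j}}=-\frac{\hat a_{\ell j}}{2K},\qquad\frac{\partial F}{\partial q_{\ell j}}=-\frac{\hat b_{\ell j}}{2K},\qquad\partial_tF=-\frac12\sum_{\ell}\sum_{j<K}(m_{j+1}-m_j)\,\mathbb E\big\|\mathbb E^j[e_\ell u_\ell^T]\big\|^2.\tag{10}$$

In the last two formulas, the term $\frac12(N\|e_\ell\|^2-n_\ell/\sigma_\ell)$ produced by integration by parts is cancelled by the derivative of $\sigma_\ell$.

**A bound on $e$.** Modify $P$ on an event $A$ by resampling $G$ and all $h_{\ell j}$ independently. By data processing and (6), the cost rises by at most $\sqrt N$. Since $P$ is optimal,

$$\mathbb E\big[1_A\|e\|^2\big]\le\epsilon^{-2}\,\mathbb E\big[1_A(\|r\|^2/N+k)\big]+2/(\epsilon\sqrt N).\tag{11}$$

### A.2. Limits and homogeneous states

All limits in $N$ are taken along a fixed non-principal ultrafilter. A *state of radius $R$* is a sequence $\pi=(\pi_N)$ of $N$-states with a common horizon and $\lim\mathbb E(\|r\|^2/N-R^2)_+=0$. Put $B=(R^2+k)/\epsilon^2$. By (11),

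$$\mathbb E(\|e\|^2-B)_+\to0\quad\text{uniformly in }(t,p,q).\tag{12}$$

By (10), $f_\pi=\lim F_{\pi_N}$ is Lipschitz in $(t,p,q)$, with a constant depending only on $B$. It therefore extends to all paths. It also satisfies

$$f_\pi(t,p,q')\le f_\pi(t,p,q)+\tfrac12\max_{\beta\in\mathcal Q_B}\langle q-q',\beta\rangle.\tag{13}$$

We write $x=(p,q)$ and call $f_\pi(0,\cdot)$ the *profile* of $\pi$.

A *part* of $\pi$ is a state $\pi'$ with the same $u,r$ and with $\pi'_N\le C\pi_N$ for some constant $C$. In that case $\pi=\theta\pi'+(1-\theta)\pi''$ for another part $\pi''$ and a fixed $\theta\in(0,1)$. Mixing and splitting optimal couplings shows, by (6), that $f_\pi(t,x)$ is affine under such mixtures.

A state is *homogeneous* if all its parts have the same profile. A *statistic* is a function of the form $\Lambda(\pi)=\lim\Lambda_N(\pi_N)\in[-\infty,\infty]$.

**Lemma 2.** *Let $\mathcal C$ be a nonempty class of states, defined by countably many equations between statistics and closed under taking parts. Let $\Lambda^1,\Lambda^2,\dots$ be real affine statistics; $\Lambda^1$ may equal $-\infty$ on some, but not all, of $\mathcal C$. Then $\Lambda^1$ is maximized at some $\pi\in\mathcal C$ all of whose parts satisfy $\Lambda^j(\pi')=\Lambda^j(\pi)$ for every $j$.*

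*Proof.* The joint range of countably many statistics is closed in $[-\infty,\infty]^{\mathbb N}$. Indeed, suppose the values of states $\pi^{(m)}$ converge to a vector. For each $N$, choose among $\pi_N^{(1)},\dots,\pi_N^{(N)}$ the one whose values are closest to that vector. The resulting sequence attains it.

So we may maximize $\Lambda^1$ on $\mathcal C$, then $\Lambda^2$ among the maximizers, and so on, and choose $\pi$ in the intersection. If $\pi=\theta\pi'+(1-\theta)\pi''$, affinity shows inductively that both parts are maximizers at every stage. ∎

Let $\mathcal C_\varphi$ be the class of homogeneous states with profile $\varphi$ and a given radius and horizon. Lemma 2 applies to it. Its defining equations are the radius condition and $\lim\sup_{\pi'\le C\pi_N}|F_{\pi'}(0,x)-\varphi(x)|=0$, for integer $C$ and rational step paths $x$.

### A.3. Slopes and short-time concavity

Call $a\in\mathcal Q_1$ a *$\theta$-slope* of a function $\chi$ at $(p,q)$ if

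$$\chi(p',q)\le\chi(p,q)-\tfrac12\langle p'-p,a\rangle+\theta\qquad\text{for all }p'\in\mathcal Q.$$

A *slope* is a $0$-slope. Call $p$ *$\eta$-steep* if $s\mapsto p(s)-\eta(s,\dots,s)$ belongs to $\mathcal Q$, and *steep* if this holds for some $\eta>0$.

**Lemma 3.** *Let $p$ be $\eta$-steep, and let $a$ be a $\theta$-slope of $f_\pi(t,\cdot)$ at $(p,q)$. Then the overlap at $(t,p^K,q^K)$ satisfies*

$$\limsup_K\lim_N|\hat a-a|_1\le\varpi_\eta(\theta),$$

*where $\varpi_\eta$ depends only on $\eta,k$, and $\varpi_\eta(\theta)\to0$ as $\theta\to0$. The bound is uniform over the $(t,q)$ for which the hypothesis holds. In particular, there is at most one slope at a steep $p$.*

*Proof.* Insert the optimal coupling for $p$ into $J$ at $p'$, and use (9). This gives

$$F(t,p',q)\ge F(t,p,q)-\tfrac12\langle p'-p,\hat a\rangle-\tfrac12\sum_{\ell,j}\Big(\sqrt{\Delta p'_{\ell j}}-\sqrt{\Delta p_{\ell j}}\Big)^2.$$

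Apply this to $p^K$ and $(p+sc)^K$, where $c$ has $1$-Lipschitz coordinates, $c(0)=0$ and $|s|\le\eta$. The last sum is at most $ks^2/\eta$. Comparison with the slope inequality yields

$$s\langle c,a-\hat a\rangle\le2\theta+ks^2/\eta+o(1)$$

as $N\to\infty$ and then $K\to\infty$. The error is uniform because the functions are equi-Lipschitz. For small $\theta>0$, take $s=\pm\sqrt\theta$. The functions $c$ separate the points of the compact set $\mathcal Q_1$, so this weak bound implies an $L^1$ bound. ∎

**Lemma 4.** *Let $t\le\delta$.*

*(a) $F_\pi(t,p,q)$ is concave in $p$, and $f_\pi(t,\cdot)$ has a slope at every point.*

*(b) For any coupling $Q$, the laws of $G$ under $Q$ and $P$ can be coupled given $(\omega,i)$ with mean squared distance at most $4N(F_\pi-J(Q))$.*

*Proof.* Fix $\omega$. We first remove from $H$ the terms $-\|y_\ell\|^2/(2\sigma_\ell)$, which do not depend on the label. Drop the index $\ell$, and let $y_{\le j}$ be the partial sums of $y$. Define

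$$\gamma_{K-1}=1/\sigma,\qquad\theta_j=(1+m_j\gamma_j\Delta q_j)^{-1},\qquad\gamma_{j-1}=\theta_j\gamma_j.$$

Complete the square at each stage of (3). The term $-\gamma_j\|y_{\le j}\|^2/2$ becomes $-\gamma_{j-1}\|y_{\le j-1}\|^2/2$ plus a constant. The transition becomes

$$y_{\le j}=\theta_jy_{\le j-1}+\sqrt{\theta_j\Delta q_j}\,\tilde h_j,$$

with $\tilde h_j$ standard Gaussian. So we may delete these terms, at the price of a constant independent of $p$ and $c$, and write $y=\sum_js_j\tilde h_j$ with $\sum_js_j^2\le1$.

The remaining non-affine part of $H$ is

$$-\sum_\ell\sigma_\ell^{-1}\Big(\sqrt t\,y_\ell^TG_\ell u_\ell+\tfrac t2\|G_\ell u_\ell\|^2\Big).$$

Its Hessian has operator norm at most $2\sqrt t/\epsilon\le1/4$. Each new $X_j$ inherits the lower bound $-I/4$ on its Hessian. By (7), the conditional law of the Gaussian variables given $(\omega,i)$ is $\frac12$-strongly log-concave. The transport inequality and (8) prove (b).

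For (a), represent $X_{-1}$ by a Ruelle cascade. Keep the first $\nu$ children of each vertex, in uniformly random order. The logarithms $\zeta_a$ of their Poisson times have density proportional to $\exp(\sum_a\zeta_a-\max_ae^{\zeta_a})$. This density is exchangeable and log-concave. It is a dominated limit of smooth densities with the same properties, obtained by replacing the maximum with an $\ell^s$ norm.

Apply Lemma 1 to the labels $(\alpha,i)$, with the product of the uniform law and $\pi(\cdot|\omega)$ as marginal. Let $Y$ consist of the terms containing the $g_{\ell j}$; its covariance is linear in $p$. Let $\zeta$ contain all other variables. The log-weights are linear in $\zeta$, so the Hessian bound verifies the hypothesis of the lemma.

By convexity in $c$ and invariance under tree automorphisms, the infimum may be restricted to $c$ independent of $\alpha$. As $\nu\to\infty$, the functions being minimized increase to their limit. They are continuous and coercive modulo constants, so their minima converge. This proves concavity. Slopes arise as limit points of $\hat a$ at approximating step paths with positive increments. ∎

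For $\chi=f_\pi(t,\cdot)$ with $t\le\delta$, and $q\in\mathcal Q_{T-t-s}$, define

$$S_s\chi(p,q)=\min_{a\in\mathcal Q_1}\ \sup_{p'\in\mathcal Q}\Big[\chi(p',q+sa)+\tfrac12\langle p'-p,a\rangle\Big].\tag{14}$$

The minimum exists by lower semicontinuity. Lemma 4(a) gives $S_0\chi=\chi$.

**Lemma 5.** *We have*

$$S_s\chi(p,q)=\min_{a\in\mathcal Q_1}\max_{\beta\in\mathcal Q_B}\Big[\chi(p+s\beta,q+sa)+\tfrac s2\langle\beta,a\rangle\Big].\tag{15}$$

*For each minimizer $a$ in (14), the supremum there is attained at some $p'=p+s\beta$ with $\beta\in\mathcal Q_B$.*

*Proof.* Put $\chi^*(a,q)=\sup_{p'}[\chi(p',q)+\frac12\langle p',a\rangle]$. Since slopes exist, $\chi(p,q)=\min_a[\chi^*(a,q)-\frac12\langle p,a\rangle]$. By Sion's theorem, the inner maximum in (15) at $a_0$ equals

$$\min_a\Big[\chi^*(a,q+sa_0)-\tfrac12\langle p,a\rangle+\tfrac s2\max_\beta\langle\beta,a_0-a\rangle\Big].$$

By (13), this is at least (14). On the other hand, for each $a$ the inner maximum in (15) is at most the inner supremum in (14). Both claims follow. ∎

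### A.4. One small step

Call $\pi$ *pure* if all its parts have the same $f(t,\cdot)$ for every $t\le\min(\delta,T)$.

**Lemma 6.** *Let $\pi$ be pure and fix $K$. Consider any bounded sequence of parameters with $t\le\delta$ and all $\Delta p_{\ell j}$ bounded away from zero. Along it,*

$$\lim\big|\partial_tF+\tfrac12\langle\hat a,\hat b\rangle\big|\le CkB/\sqrt K.$$

*Proof.* Fix a source, drop its index, and put $\mu_j=\mathbb E^ju$ and $\mu_K=u$.

We first show that $\mathbb E|Z_j-\mathbb EZ_j|\to0$. Otherwise $A=\{Z_j>\mathbb EZ_j\}$ has limiting probability in $(0,1)$, and $Z_j$ has different limiting means on $A$ and $A^c$. The laws $P(\cdot|A)$ and $P(\cdot|A^c)$ are couplings of parts of $\pi$. By purity and (6), both attain the value $f_\pi$ in the limit.

Keep these two couplings fixed and vary $\Delta p_j$. Their values give two smooth minorants of $f_\pi$ that touch it at the same interior point. By (9) their derivatives differ, which is impossible for a concave function.

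It follows that $\mathbb E^{j-1}\|\mu_j\|^2=K(Z_j-\mathbb E^{j-1}Z_{j+1})$ concentrates as well, where $Z_K=0$. Put

$$d_j=\mathbb E^j\|\mu_{j+1}\|^2-\|\mu_j\|^2\ge0,\qquad\text{so that}\qquad\sum_j\mathbb Ed_j\le1.$$

For $j\le K-2$ we obtain

$$\mathbb E\big|\|\mu_j\|^2-\hat a_j\big|\le2\,\mathbb Ed_j+o(1).\tag{16}$$

Next, differentiating (3) twice in $g_{j+1}$ gives

$$\nabla^2X_{j+1}=N\Delta p_{j+1}\sum_{l=j+2}^Km_l\,\mathbb E^{j+1}\big[(\mu_l-\mu_{l-1})(\mu_l-\mu_{l-1})^T\big]\succeq\frac{N\Delta p_{j+1}}K\,\mathrm{Cov}^{j+1}(u).$$

The matrix $\mathbb E^j[I-m_{j+1}\nabla^2X_{j+1}]$ is a block of the Fisher information of the conditional law of $\xi_{j+1}$. It is therefore positive semidefinite. Hence $\mathbb E^j\mathrm{Cov}^{j+1}(u)\preceq K^2I/(N\Delta p_{j+1})$, and

$$\|\mathrm{Cov}^j(u)\|_{\rm op}\le d_j+o(1).\tag{17}$$

Finally, $\|\mathrm{Cov}^j(e,u)\|^2\le\|\mathrm{Cov}^j(u)\|_{\rm op}\,\mathbb E^j\|e\|^2$. This implies

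$$\Big|\|\mathbb E^j[eu^T]\|^2-\hat a_j\|\mathbb E^je\|^2\Big|\le\Big(2\|\mathrm{Cov}^j(u)\|_{\rm op}^{1/2}+\big|\|\mu_j\|^2-\hat a_j\big|\Big)\,\mathbb E^j\|e\|^2.$$

The bracket is at most $3$. By (12), (16) and (17), the expectation is at most $4B\sqrt{\mathbb Ed_j}+o(1)$. Average over $j$ in (10). The level $j=K-1$ contributes $O(B/K)$. ∎

**Lemma 7.** *If $\pi\in\mathcal C_\varphi$, $t\le\delta$ and $s+t\le T$, then $S_s[f_\pi(t,\cdot)]=S_{s+t}\varphi$.*

*Proof.* Suppose first that $\pi$ is pure. By continuity it suffices to consider an $\eta$-steep $p$. The function

$$U(\tau)=S_{s+t-\tau}[f_\pi(\tau,\cdot)](p,q),\qquad0\le\tau\le t,$$

is Lipschitz. Fix $\tau\in(0,t)$, let $a$ be a minimizer in (14) for $U(\tau)$, and set

$$\Psi_{\tau'}(p')=f_\pi\big(\tau',p',q+(s+t-\tau')a\big)+\tfrac12\langle p'-p,a\rangle.$$

Then $U(\tau')\le\sup\Psi_{\tau'}$. By Lemma 5, $U(\tau)=\sup\Psi_\tau=\Psi_\tau(p_*)$ for an $\eta$-steep $p_*$. Writing $\theta=|\tau'-\tau|$, we also have $|\Psi_{\tau'}-\Psi_\tau|\le C\theta$ everywhere.

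Let $\bar p$ be $\eta/2$-steep with $\Psi_{\tau'}(\bar p)\ge\Psi_{\tau'}(p_*)$. At all times between $\tau$ and $\tau'$, the path $a$ is an $O(\theta)$-slope at $\bar p$. By (10) and Lemma 6, the time derivative of the discretized version of $\Psi(\bar p)$ is

$$\partial_tF+\tfrac12\langle a^K,\hat b\rangle=\tfrac12\langle a^K-\hat a,\hat b\rangle+O(K^{-1/2})+o(1).$$

Integrate, let $N\to\infty$ and then $K\to\infty$, and apply Lemma 3. We get $|\Psi_{\tau'}(\bar p)-\Psi_\tau(\bar p)|=o(\theta)$, uniformly over such $\bar p$.

Now take any $p'$ with $\Psi_{\tau'}(p')\ge\Psi_{\tau'}(p_*)$. By concavity, the estimate applies to $\bar p=(p'+p_*)/2$ as well as to $p_*$. Therefore

$$\Psi_{\tau'}(p')\le2\Psi_{\tau'}(\bar p)-\Psi_{\tau'}(p_*)\le U(\tau)+o(\theta).$$

So $U(\tau')\le U(\tau)+o(|\tau'-\tau|)$ on both sides of $\tau$. Hence $U'=0$ almost everywhere, and $U(t)=U(0)$.

Taking $s=0$ gives $f_\pi(t,\cdot)=S_t\varphi$ for pure states. By Lemma 2, for each step path $x$ both extremes of $f_\pi(t,x)$ over $\mathcal C_\varphi$ are attained at pure states. So this identity holds throughout $\mathcal C_\varphi$, and every member of $\mathcal C_\varphi$ is pure. ∎

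### A.5. Revealing a piece of the matrix

Fix $t\le\min(\delta,T)$. An *extension* of $\pi$ is a law $\rho$ of $(\omega,G,i)$ with marginal $\pi$. Its cost is

$$\mathsf c(\rho)=\frac1N\Big[m_0^{-1}D(G|\omega)+\mathrm I(i;G|\omega)\Big].$$

We regard $\rho$ as a state of horizon $T-t$, with environment $(\omega,G)$ and residual $r-\sqrt t\,Gu$. If its cost is bounded, then $D(G|\omega)=O(\sqrt N)$. The transport inequality then shows that $\rho$ has radius $R'=R+2\sqrt k$. Let $B'$ be the corresponding value of $B$. We keep the notation $\mathsf c$ for the limiting cost, which is affine as in (6).

By (8), replacing $\sqrt{t+s}\,G$ with $\sqrt t\,G+\sqrt s\,G'$ and $\xi_0$ with $(G,G')$ does not change $F_\pi$. The chain rule in (5) now gives

$$f_\pi(t+s,x)=\max_\rho\big[f_\rho(s,x)-\mathsf c(\rho)\big].\tag{18}$$

Optimal extensions have bounded cost because $F_\rho\le0$. The formula extends from step paths to all paths by the Lipschitz bound and the compactness argument of Lemma 2.

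Call $\rho$ *$\theta$-optimal at $x$* if $f_\rho(0,x)-\mathsf c(\rho)\ge f_\pi(t,x)-\theta$.

**Lemma 8.** *Let $\rho,\rho'$ be $\theta$-optimal extensions of $\pi$ at $x$, with $0<\theta\le1$. For every step path pair $x'$,*

$$|f_\rho(0,x')-f_{\rho'}(0,x')|\le C\theta^{1/3},$$

*where $C$ depends only on $x',k,R,\epsilon$.*

*Proof.* After doubling $\theta$, we may assume that $x$ is a step path pair. Complete $\rho$ and $\rho'$ with their optimal fields at $(0,x)$. This produces couplings $Q,Q'$ for $F_\pi(t,x)$ that are optimal up to $O(\theta)$. By Lemma 4(b), their matrices $G,G'$ can be coupled given $(\omega,i)$ so that

$$\mathbb E\|G-G'\|^2\le C\theta N.$$

Put $\tau=\theta^{1/3}$ and $W=\sqrt{1-\tau^2}\,G'+\tau\Xi$, where $\Xi$ is an independent standard Gaussian. Replace $G'$ by $W$ in $Q'$. Since $\mathbb E\|(W-G')u\|^2\le C\tau^2N$, the bound (12) shows that $\mathbb EH$ changes by at most $C\tau N$.

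No term in the second form of (5) increases under this replacement. By the chain rule, the last term decreases by the relative entropy of $G'$ given $(W,\omega,i,\xi_{\ge1})$ with respect to the Gaussian reverse kernel from $W$. This is at least $\mathrm I(G';i|\omega,W)$. Near-optimality of $Q'$ therefore gives

$$\mathrm I(G';i|\omega,W)\le C\tau N.\tag{19}$$

We now transfer the fields at $x'$ from $\rho$ to $\rho'$. Draw $Y=(\xi_j)_{j\ge1}$ from the optimal kernel for $F_\rho(0,x')$, using only $(\omega,G,i)$. Let $G''$ be a fresh sample from the law of $G'$ given $(\omega,i,W)$. Then $(\omega,G'',i)$ has law $\rho'$, so adjoining $Y$ gives a coupling for $F_{\rho'}(0,x')$. Its unused variable $\xi_0$ is taken independent and costs nothing.

Data processing gives $D(Y|\omega,G'',i)\le D(Y|\omega,G,i)$. For the other cost terms,

$$D(Y_{\le j}|\omega,G'')\le D(Y_{\le j}|\omega,G)+\mathrm I(Y;W|\omega,G)+\mathrm I(Y;G''|\omega,W).$$

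The first information term is at most $\mathbb E\|G-G'\|^2/(2\tau^2)\le C\tau N$, by the Gaussian channel bound. The second is at most $\mathrm I(i;G''|\omega,W)$, which (19) controls. The coefficients of these cost terms sum to less than the number of steps of $x'$.

Finally, $\mathbb E\|(G''-G)u\|^2\le C\tau^2N$, so $\mathbb EH$ changes by at most $C\tau N$. Hence $f_{\rho'}(0,x')\ge f_\rho(0,x')-C\tau$. Exchanging $\rho$ and $\rho'$ completes the proof. ∎

Thus all optimal extensions of $\pi$ at $x$ have the same profile, which we call $\varphi_\pi^x$. It has three properties.

* It is continuous in $x$, because an optimal extension at $\tilde x$ is $C|x-\tilde x|_1$-optimal at $x$.
* For step paths $x,x'$, the number $\varphi_\pi^x(x')$ is an affine statistic of $\pi$, because mixtures of optimal extensions are optimal.
* A part $\rho'$ of an optimal extension has profile $\varphi_{\pi'}^x$, where its marginal $\pi'$ is a part of $\pi$. Indeed, affinity and (18) force $\rho'$ to be optimal for $\pi'$.

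### A.6. Joining the steps

**Lemma 9.** *Every $\pi\in\mathcal C_\varphi$ satisfies $f_\pi(s,\cdot)=S_s\varphi$ for all $s\le T$.*

*Proof.* The claim holds at $s=0$. Assume it at time $s$ for all homogeneous states, of any radius. We prove it at time $s+t\le T$, where $t\le\delta$. Finitely many such steps suffice. Fix a step path pair $x_0$.

*Upper bound.* Apply Lemma 2 to the extensions of radius $R'$ of members of $\mathcal C_\varphi$. The first statistic is $f_\rho(s,x_0)-\mathsf c(\rho)$, and the others are the rational values of the profile. The maximizer $\rho$ is homogeneous. Let $\pi'$ be its marginal. By (18), the induction hypothesis and Lemma 7,

$$f_\pi(s+t,x_0)\le S_s[f_\rho(0,\cdot)-\mathsf c(\rho)](x_0)\le S_s[f_{\pi'}(t,\cdot)](x_0)=S_{s+t}\varphi(x_0).$$

*Lower bound.* By Lemma 2, we may replace $\pi$ with a minimizer of $f_\pi(s+t,x_0)$ in $\mathcal C_\varphi$ whose parts all have the same $\varphi^x(x')$ for rational step paths $x,x'$. By continuity this holds for all $x,x'$. Consequently, every optimal extension $\rho^x$ is homogeneous, and

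$$f_{\rho^x}(s,\cdot)=S_s\varphi^x.\tag{20}$$

Fix $(p,q)$ with $p$ steep. For $(a,\beta)\in\mathcal Q_1\times\mathcal Q_{B'}$, put $x(a,\beta)=(p+s\beta,q+sa)$. With $x=x(a,\beta)$, let $\mathcal M(a,\beta)$ be the set of $(a',\beta')\in\mathcal Q_1\times\mathcal Q_{B'}$ such that

$$a'\text{ is a slope of }\varphi^x\text{ at }x(a',\beta'),\qquad\varphi^x\big(x(a',\beta')\big)+\tfrac s2\langle a',\beta'\rangle=S_s\varphi^x(p,q).$$

This set is nonempty by Lemma 5. By (14), each such $a'$ is a slope of $S_s\varphi^x$ at $(p,q)$. So $a'$ is unique, by (20) and Lemma 3. The admissible $\beta'$ are the maximizers of a concave function, so $\mathcal M(a,\beta)$ is convex. The graph of $\mathcal M$ is closed, by (15) and the continuity of $x\mapsto\varphi^x$.

The Kakutani–Fan–Glicksberg theorem gives $(a,\beta)\in\mathcal M(a,\beta)$. Put $x=x(a,\beta)$ and $\rho=\rho^x$. By (18) and (20),

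$$f_\pi(s+t,p,q)\ge f_\rho(s,p,q)-\mathsf c(\rho)=f_\pi(t,x)+\tfrac s2\langle a,\beta\rangle.\tag{21}$$

The function $f_\pi(t,\cdot)$ lies above $\varphi^x-\mathsf c(\rho)$ and touches it at $x$. It has a slope there by Lemma 4, and this is also a slope of $\varphi^x$. Since $p+s\beta$ is steep, Lemma 3 shows that it equals $a$. So the right side of (21) equals

$$\sup_{p'}\Big[f_\pi(t,p',q+sa)+\tfrac12\langle p'-p,a\rangle\Big]\ge S_s[f_\pi(t,\cdot)](p,q)=S_{s+t}\varphi(p,q).$$

Letting $(p,q)\to x_0$ finishes the induction. ∎

### A.7. Completion of the proof

Now let $K=\lambda^2$, $\epsilon=1/(\lambda\kappa)$, $T=1$ and $R=3\sqrt k$. Then $B=10k\lambda^{8/3}\le\lambda^3$ and $B/(\lambda K)=O(\lambda^{-1/3})$. Constants in $O(\cdot)$ depend only on $k$.

It suffices to prove the estimates in the limit, for an arbitrary sequence of problems. Indeed, if no $N_0$ existed, we could choose the ultrafilter on the dimensions of a sequence of counterexamples.

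**Penalization.** Put

$$\Phi_\kappa(\mathcal A)=\inf_{(w,z)\in\mathcal A}\Big\{L(w,z)+\tfrac\kappa2\big\|z-Gu(w)/\sqrt N\big\|^2\Big\}.$$

The event $\Omega=\{\max_\ell\|G_\ell\|_{\rm op}\le3\sqrt N\}$ has probability at least $1-ke^{-N/2}$. On $\Omega$ we have $\Phi-1/(2\kappa)\le\Phi_\kappa(\mathcal T)\le\Phi$, and each $\Phi_\kappa(\mathcal A)$ is $O(\kappa/\sqrt N)$-Lipschitz in $G$. Everywhere, $\Phi_\kappa(\mathcal A)-\inf_{\mathcal A}L$ lies between $0$ and $O(\kappa)(1+\max_\ell\|G_\ell\|_{\rm op}^2/N)$. So fixed deviations of $\Phi_\kappa(\mathcal A)$ from its mean have probability exponentially small in $N$, uniformly in $\mathcal A$.

**Discretization.** Suppose that each point of $\mathcal A$ has a point of $\mathcal A'$ whose $(u,z)$ is within $\theta=2\lambda^{-3}$ and whose $L$ is larger by at most $\theta$. We claim that

$$\phi(\mathcal A;p,q)\ge\phi(\mathcal A';p,q)-O(1/\lambda).\tag{22}$$

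The map $\mathsf N:-\phi_K\mapsto-\phi_0$ is monotone and convex, and $\mathbb EX\le\mathsf N(X)\le(N\lambda)^{-1}\log\mathbb Ee^{N\lambda X}$. Normalize $\inf_{\mathcal A'}L=0$, and let $X,X'$ be the functions $-\phi_K$ for $\mathcal A,\mathcal A'$. Then $X\le X'+\theta\Upsilon$, where $\Upsilon=1+\kappa(\|h\|+R)+\|g\|$. Also $X'+\Upsilon\le2\|g\|+O(\kappa)$. Hence

$$\mathsf N(X)-\mathsf N(X')\le\theta\big[\mathsf N(X'+\Upsilon)-\mathsf N(X')\big]=\theta\,O(\lambda^2),$$

which proves (22).

Split a given set into $e^{O(N\log\lambda)}$ classes on which $(u,z)$ has diameter at most $\theta$. From each class choose a point whose $L$ is within $\theta$ of the infimum on that class. Let $I$ be the set of chosen points. Replacing a union of classes by its chosen points changes both $\phi$ and $\mathbb E\Phi_\kappa$ by $O(1/\lambda)$.

Use $I$ as the label set, with trivial environment and $r_i=\sqrt Nz_i$. For $A\subset I$, let $NF_A(t,p,q)$ be the value $X_{-1}$ obtained from $X=\log\sum_{i\in A}e^{H_i-N\lambda L_i}$. By (8) and convex duality,

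$$F_A=\max_{\pi\text{ on }A}\big[F_\pi+\mathsf s(\pi)\big],\qquad\mathsf s(\pi)=-\frac1N\sum_i\pi_i\log\pi_i-\lambda\sum_i\pi_iL_i.\tag{23}$$

The limit of $\mathsf s$ is affine. Replacing sums by maxima gives

$$F_A(1,0,0)=-\lambda\,\mathbb E\Phi_\kappa(A)+O(\log\lambda),$$

$$F_A(0,\lambda^2p,q)+\tfrac12\langle\lambda^2p,q\rangle=-\lambda\,\phi(A;p,q)+O(\log\lambda).\tag{24}$$

The first line uses $m_0\to0$ and the concentration of $\Phi_\kappa$. For the second, integrate stage $K$ of the AO explicitly. This raises the variance $\epsilon$ to $\sigma_\ell$, and summation by parts produces the correction term in $\phi(A;p,q)$.

**Part 1.** Take any cell $\mathcal A$, normalize $\inf_{\mathcal A}L=0$, and discretize it. By Lemma 2, some maximizer $\pi$ of $f_\pi(1,0,0)+\mathsf s(\pi)$ is homogeneous. Lemma 9 and (15) give, for every $q$,

$$\lim F_I(1,0,0)\le\max_{\beta\in\mathcal Q_B}\Big[f_\pi(0,\beta,q)+\mathsf s(\pi)+\tfrac12\langle\beta,q\rangle\Big].$$

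Replacing $\beta$ by $\beta^K$ costs $O(B/K)$. Then (23) and (24) yield

$$\mathbb E\Phi_\kappa(\mathcal A)\ge\phi(\mathcal A)-O(\lambda^{-1/3}).\tag{25}$$

Concentration and a union bound over the cells prove part 1.

**Part 2.** Normalize $\inf_wL(w,0)=0$ and replace $L$ by $\min(L,R)$. This changes $\mathbb E\Phi$ by $o(1)$ and can only lower $\phi$. Now $|L|\le R$ on $\mathcal T$. Discretize $\mathcal T$, and put $V=F_I(1,0,0)$.

There are at most $M$ $K$-step paths $q\in\mathcal Q_1$ whose values are multiples of $1/K$. For such $q$, call $A\subset I$ *$q$-good* if

$$F_A(0,p,q)+\tfrac12\langle p,q\rangle\le V+2kB/K\qquad\text{for all }K\text{-step }p\in\mathcal Q_{\lambda^3}.$$

We claim that $\lim\inf_{\pi}\max_{A\text{ good}}\pi(A)>0$, where the infimum is over probability vectors on $I$.

Otherwise, the class of states on $I$ with $\lim\max_{A\text{ good}}\pi_N(A)=0$ is nonempty. It is closed under parts. By Lemma 2 it contains a homogeneous $\pi$ on whose parts $\mathsf s$ is constant. By (23), $f_\pi(1,0,0)+\mathsf s(\pi)\le\lim V$. Apply Lemma 9, and round the minimizer $a$ in (14) down to one of the paths $q$. Since $q\le a$ and $|a-q|_1\le2k/K$,

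$$f_\pi(0,p,q)+\mathsf s(\pi)+\tfrac12\langle p,q\rangle\le\lim V+kB/K\qquad\text{for all }p.\tag{26}$$

Fix a $K$-step $p$. Take the optimizer $c$ in (8) at $(0,p,q)$, shifted so that $X_{-1}=0$. On the support of $\pi$, define $\tau_i$ by

$$\pi_ie^{c_i}=e^{-N(\lambda L_i+\tau_i)}.$$

By (8), every $\pi'$ on this support satisfies $F_{\pi'}+\mathsf s(\pi')\le\mathbb E_{\pi'}\tau$, with equality at $\pi$. Point masses show that $\tau$ is bounded below, uniformly in $N$. Moreover, on every part of $\pi$ the limiting mean of $\tau$ is at least

$$\bar\tau=f_\pi(0,p,q)+\mathsf s(\pi)=\lim\mathbb E_\pi\tau.$$

These two facts imply that $\tau\to\bar\tau$ in $\pi$-probability.

So for each $\eta>0$, the set $A_p=\{i:\tau_i\le\bar\tau+\eta\}$ has mass tending to one. Monotonicity of (3) gives $F_{A_p}(0,p,q)\le\bar\tau+\eta$. Intersect these sets over a fine finite net of paths $p$, with $\eta$ small. By (26) and the Lipschitz bound in $p$, the intersection is $q$-good. Its mass tends to one, a contradiction. This proves the claim.

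Apply the claim repeatedly to the uniform law on the labels not yet covered. This covers $I$ by at most $C'N$ good sets, with $C'$ independent of $N$. The function $A\mapsto\exp(Nm_1F_A(0,p,q))$ is subadditive, because each stage of (3) raises to a power at most one and averages. So the union of the $q$-good sets in the cover is $q$-good up to $o(1)$.

We now have at most $M$ sets. Make them disjoint, which can only raise $\phi$, and replace each label by its class. By (22) and (24), every resulting cell satisfies $\phi(\mathcal A_c)\ge\mathbb E\Phi-O(\lambda^{-1/3})$. This is part 2.

**Parts 3 and 4.** The statement about $\phi^*$ follows from parts 1 and 2. Every $\pi$ gives mass at least $1/M$ to some cell from part 2, so $\phi_*\ge\mathbb E\Phi-\varepsilon$.

Conversely, by the definition of $\phi_*$, the same greedy procedure covers $I$ by $M\log|I|+1$ sets with $\phi\ge\phi_*-1/\lambda$. Then (25) and a union bound give $\mathbb E\Phi\ge\phi_*-O(\lambda^{-1/3})$.

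The tail bound holds because $\Phi$ is $N^{-1/2}$-Lipschitz in $G$. Applying it to $\mathcal S_w$ and to $\mathcal S^c$ gives part 4. ∎

## Appendix B. Proof of Lemma 1

We use Hörmander's $L^2$ method, in the form used for matrix-valued Brascamp–Lieb inequalities [18]. The required inequality was suggested by the stability of flat Gaussian partitions [19].

Near an interior point of a segment of covariances, we can write

$$Y(s)=\sum_j\sqrt{1+d_js}\;g_j\tau_j,$$

with fixed $\tau_j\in\mathbb R^I$, $d_j\in\mathbb R$ and a standard Gaussian vector $g$. Fix the optimal $c$ at $s=0$. Let $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to the weights on $I$ proportional to $e^{E_i+Y_i+c_i}$, and write $\tilde f=f-\langle f\rangle$.

Consider functions of $x=(\zeta,g)$ with values in $\mathbb R^I/\mathbb R\mathbf 1$, with the inner product $(f,f')=\mathbb E\,\mathrm{Cov}(f,f')$. Put $\varphi=\sum_jd_jg_j\tau_j$. By the implicit function theorem and the identity $\mathbb E\langle g_j\tau_j\rangle=\|\tau_j\|^2$, the second derivative in $s$ of the quantity in the lemma is

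$$\frac14\Big[\min_{c'\in\mathbb R^I}\|\varphi-c'\|^2-\|\nabla_g\varphi\|^2\Big].\tag{27}$$

We show that this is nonpositive. Put $U=V+\|g\|^2/2$, $b_j=\partial_j(E+Y)$ and $A_jf=\tilde b_j\tilde f$, where $j$ now runs over all coordinates of $x$. Define

$$\mathcal L\psi=\sum_j\big(\partial_j^2\psi-\partial_jU\,\partial_j\psi+A_j\partial_j\psi\big).$$

Differentiating the weights in $\mathrm{Cov}(f,f')$ produces $\langle\tilde b_j\tilde f\tilde f'\rangle=\mathrm{Cov}(A_jf,f')$. Hence $-(\mathcal L\psi,f)=\sum_j(\partial_j\psi,\partial_jf)$ for smooth compactly supported $\psi$. Commuting $\partial_l$ with $\mathcal L$ gives

$$\|\mathcal L\psi\|^2=\sum_{j,l}\|\partial_{jl}\psi\|^2+\sum_{j,l}\big(\partial_l\psi,(\partial_{jl}U-\partial_lA_j)\partial_j\psi\big),$$

where

$$(\partial_lA_j)f=\widetilde{\partial_{jl}E}\,\tilde f-\mathrm{Cov}(b_l,b_j)\tilde f-\tilde b_j\,\mathrm{Cov}(b_l,f).$$

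Set $f_j=\widetilde{\partial_j\psi}$ and $\Theta(i,i')=\sum_j\tilde b_j(i)f_j(i')$. With $i,i'$ drawn independently from the weights, the second sum in $\|\mathcal L\psi\|^2$ equals

$$\mathbb E\Big\langle\sum_{j,l}\partial_{jl}(U-E_i+E_{i'})\,f_j(i)f_l(i)\Big\rangle+\frac12\,\mathbb E\Big\langle\big(\Theta(i,i')+\Theta(i',i)\big)^2\Big\rangle.$$

The Hessian in the first term is block diagonal. It is positive semidefinite on the $\zeta$ block and is the identity on the $g$ block. Therefore $\|\mathcal L\psi\|\ge\|\nabla_g\psi\|$. Since $\varphi$ depends only on $g$,

$$|(\varphi,\mathcal L\psi)|\le\|\nabla_g\varphi\|\,\|\mathcal L\psi\|.\tag{28}$$

It remains to check that the functions $\mathcal L\psi$ are dense in the orthogonal complement of the constants. Suppose $f$ has finite norm and is orthogonal to all of them. Then $\mathcal Lf=0$, and $f$ is smooth by elliptic regularity. Testing against $\chi^2f$ for a cutoff $\chi$ gives $\|\chi\nabla f\|\le2\sup|\nabla\chi|\,\|f\|$. Letting the cutoff expand shows that $f$ is constant.

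So (28) gives $\min_{c'}\|\varphi-c'\|\le\|\nabla_g\varphi\|$, and (27) is nonpositive. Continuity handles the endpoints of the segment. ∎

## Appendix C. Proof of Corollary 2

Let $\mathcal O$ be an orbit. Some cell from part 2 of Theorem 2 contains a fraction at least $1/M$ of $\mathcal O$. Choosing translates at random shows that $MN^2+1$ translates of this cell cover $\mathcal O$. By orthogonal invariance, they all have the same $\phi(\cdot\,;p,q)$. Since $e^{-N\phi_0/\lambda}$ is subadditive in the cell,

$$\phi(\mathcal O)\ge\mathbb E\Phi-\varepsilon-\frac\lambda N\log(MN^2+1).$$

For the converse, cover $\mathcal T$ by at most $e^{\sqrt N}$ cells, each the preimage of all translates of one ball. In each cell choose an orbit on which $L$ is within $\lambda^{-3}$ of its infimum over the cell. By (22), the value $\phi$ of the cell is at least that of this orbit minus $O(1/\lambda)$. Part 1 of Theorem 2 finishes the proof. ∎
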